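# TWO-LEVEL REGRET WITH OBLIVIOUS CONTEXTS: THE TRADE-OFF DOES NOT GROW WITH THE NUMBER OF CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study contextual bandits with two objectives in lexicographic order. The contexts are an arbitrary sequence fixed in advance, rewards are stochastic and subgaussian, and the regret on each objective is the usual signed sum of gaps. Without contexts, the two regrets are known to conflict. Our main result is that this conflict does not grow with the number of contexts.

For $k$ arms, a known horizon $n$ and $\alpha$-Hölder mean rewards on $[0,1]^d$ of known smoothness, we determine the whole regret Pareto front up to powers of $\log n$. If $R_*$ is the single-objective minimax regret, then a primary regret $R\ge R_*$ permits a secondary regret of order $R_*+kn^2/R^2$, and nothing smaller. Thus, for $\alpha\le d$, both objectives can be learned at the minimax rate simultaneously. For $\alpha\le1$, this lowers the exponent $(2\alpha+d)/(3\alpha+d)$ of Tekin and Turğay to the optimal $(\alpha+d)/(2\alpha+d)$. For $\alpha>d$, a trade-off remains.

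The upper bound is a black-box reduction. It applies whenever the context space splits into cells on which every weighted average of the objectives can be learned at a square-root rate, up to a bias. We also show that the earlier exponent cannot be improved if negative secondary gaps are not credited.

## 1 Introduction

In a two-level bandit, each action has a primary and a secondary mean reward. The benchmark maximizes the first and breaks ties with the second. A physician, for example, wants the most effective treatment and, among equally effective ones, the one with the fewest side effects.

Anonymous [2020] introduced the *regret Pareto front* to describe what can be achieved in this problem. That manuscript shows that a worst-case primary regret $R$ forces a secondary regret of order $n^2/R^2$. To rule out a small primary advantage of an arm, the learner has to pull it, and each pull may be costly on the second objective. The manuscript ends by suggesting that other multi-objective problems admit similar characterizations, and by asking about the design of Tekin and Turğay [2018].

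Tekin and Turğay study the contextual problem, in which the best treatment depends on the patient. For $\alpha$-Hölder mean rewards on $[0,1]^d$ with $\alpha\le1$, they obtain regret $\tilde O(n^{(2\alpha+d)/(3\alpha+d)})$ on both objectives. This is polynomially above the single-objective rate $n^{(\alpha+d)/(2\alpha+d)}$, and the loss looks unavoidable. With $S$ unrelated contexts and $k$ arms, every context poses its own tie-breaking problem. Solving these separately, with total primary regret $R$, costs $S\cdot kn^2/R^2$ on the second objective.

We show that the factor $S$ is unnecessary when the contexts are *oblivious*, that is, fixed before the interaction. The cost $kn^2/R^2$ is paid once, however many contexts there are. Meanwhile the ordinary cost of learning grows with $S$, and eventually absorbs it. For fixed $k$, oblivious contexts and signed regret, the resulting exponents of $n$ are as follows. Those in the last two rows are optimal.

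| | Both regrets | Secondary regret when the primary is minimax |
|---|---|---|
| Tekin and Turğay, $\alpha\le1$ | $\frac{2\alpha+d}{3\alpha+d}$ | no sublinear bound |
| This paper, $\alpha\le d$ | $\frac{\alpha+d}{2\alpha+d}$ | $\frac{\alpha+d}{2\alpha+d}$ |
| This paper, $\alpha>d$ | $\frac23$ | $\frac{2\alpha}{2\alpha+d}$ |

The algorithm rests on two observations. Write $f,g$ for the two mean rewards, and suppose that a single-objective learner maximizes $\lambda f+g$ with regret about $\lambda\rho$. If its primary regret climbs well above $\rho$, its secondary regret must be *negative*, of order $-\lambda\rho$. This surplus pays in advance for a new run with weight $2\lambda$. So there is no conflict between the objectives, provided the learner can tell when its own primary regret has become large.

To tell this, the learner needs only one running number, the sum of the optimal primary values of the contexts seen so far. It does not need the optimal actions. We estimate this sum by examining many regions of the context space coarsely and a few accurately. The number of rounds spent on this does not depend on $S$.

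Our contributions, all for two objectives and oblivious contexts, are the following.

1. A black-box algorithm whose trade-off term is independent of the number of cells into which the context space is divided (Theorem 3.4).
2. The regret Pareto front of Hölder contextual bandits for all $\alpha$, $d$ and $2\le k\le n$, up to logarithmic factors (Theorems 3.1 and 3.5).
3. A lower bound showing that the improvement requires negative secondary gaps to offset positive ones (Proposition 3.2).

### 1.1 Related Works

**Multi-level bandits.** The closest works are Anonymous [2020] and Tekin and Turğay [2018], and we use the signed regret common to both. The latter note that tuning their algorithm for optimal Pareto regret makes its secondary regret linear. Hüyük and Tekin [2019] obtain bounded regret in finite-armed problems when the optimal values are known. Xue et al. [2025] reach single-objective exponents in Lipschitz bandits by assuming a bound on how much lower-priority reward can be gained per unit of higher-priority loss. We assume no relation between the objectives. Sinha et al. [2021] prove a related $n^{2/3}$ barrier for bandits with cost subsidy.

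**Nonparametric contextual bandits.** For single-objective rates, see Lu et al. [2010], Rigollet and Zeevi [2010], Slivkins [2014] and Hu et al. [2022]. Our single-objective ingredients are standard. We prove them in the form needed here.

**Estimating optimal values.** An optimal value can be cheaper to estimate than an optimal action [Kong et al., 2020, Maiti et al., 2026, Meisami, 2026]. Our estimator adapts multilevel Monte Carlo [Giles, 2008] in the randomized form of Rhee and Glynn [2015]. Giles and Goda [2019] apply multilevel methods to expectations of maxima. We sample rounds as in label-efficient prediction [Cesa-Bianchi et al., 2005], and increasing a weight geometrically is the classical penalty method [Fiacco and McCormick, 1968]. What is new here is to trigger the increases by an online estimate of the learner's own regret, so that each run finances the next.

## 2 Problem Settings

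### 2.1 Notation and definitions

We write $[k]=\{1,\dots,k\}$ and assume $n\ge3$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in statements about smoothness classes, where they may depend on the smoothness parameters and dimensions. The notation $\tilde O$ also hides powers of $\log n$.

We use two standard inequalities, each valid with probability at least $1-n^{-8}$.

- **Bernstein.** A sum of independent centered variables, each bounded by $u$ in absolute value and of total variance at most $V$, has absolute value at most $C(\sqrt{V\log n}+u\log n)$.
- **Azuma.** A sum of $N$ conditionally $1$-subgaussian martingale differences has absolute value at most $C\sqrt{N\log n}$.

### 2.2 Problem Definition

An instance assigns to every context $x$ and action $a$ a distribution on $\mathbb R^2$. Its mean is $(f(x,a),g(x,a))\in[-1,1]^2$, and its centered marginals are $1$-subgaussian. The two coordinates may be dependent.

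The contexts $x_1,\dots,x_n$ are fixed in advance and unknown to the learner. By conditioning, this covers i.i.d. contexts, and any process independent of the reward noise and of the learner's randomness. In round $t$, the learner sees $x_t$, chooses $A_t$, and observes a fresh draw $X_t=(X_t^{(1)},X_t^{(2)})$ from the distribution of $(x_t,A_t)$.

Let $v(x)=\max_a f(x,a)$, and let $a^*(x)$ maximize $g(x,\cdot)$ among the maximizers of $f(x,\cdot)$. We assume that these maxima exist. The gaps in round $t$ are
$$\delta_t=v(x_t)-f(x_t,A_t)\in[0,2],\qquad \gamma_t=g(x_t,a^*(x_t))-g(x_t,A_t)\in[-2,2].$$
The worst-case regrets of an algorithm are
$$R_n^{(1)}=\sup\mathbb E\sum_{t=1}^n\delta_t,\qquad R_n^{(2)}=\sup\mathbb E\sum_{t=1}^n\gamma_t .$$
Each supremum is taken separately, over the instances of a known class and over all context sequences.

Following Anonymous [2020], an algorithm is *$\lambda$-Pareto optimal* if its regret vector, divided by $\lambda$, is not dominated by that of any algorithm. A family is *complete* if every achievable regret vector is matched by some member, within a factor $\lambda$ in both coordinates.

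#### 2.2.1 Hölder classes and local classes

**Definition 2.1 (Hölder class).** Fix $\alpha,\Lambda>0$ and $d\ge1$, and put $r=\lceil\alpha\rceil-1$. Let $\mathcal H$ consist of the functions $[0,1]^d\to[-1,1]$ whose partial derivatives of orders $1,\dots,r$ are bounded by $\Lambda$, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant $\Lambda$. For $2\le k\le n$, the class $\mathcal B_\alpha$ contains all $k$-armed instances with $f(\cdot,a),g(\cdot,a)\in\mathcal H$ for every $a$. We set
$$\varepsilon_0=(k/n)^{\alpha/(2\alpha+d)},\qquad\text{so that}\qquad k\,\varepsilon_0^{-d/\alpha}=n\varepsilon_0^2 .$$

For $w\in[0,1]$, the *$w$-gap* of an action is its suboptimality, in the current context, for the mean reward $wf+(1-w)g$.

**Definition 2.2 (Local class).** Let $D\ge1$ and $h\ge0$. A class of instances, with any context and action sets, is *$(S,D,h)$-local* if the contexts have a known partition into $S$ cells with the following property. For every cell and every $w\in[0,1]$ there is an algorithm, called a *local learner*, such that on every instance and every fixed sequence of at most $n$ contexts from that cell, with probability at least $1-n^{-4}$,
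$$\text{the $w$-gaps of its first $t$ rounds sum to at most } D\sqrt t+ht,\quad\text{for all } t.$$

This is a purely single-objective condition. Running one local learner per cell gives, with high probability and by the Cauchy–Schwarz inequality, a total $w$-gap of at most $n\varepsilon_*$, where
$$\varepsilon_*=h+D\sqrt{S/n}.$$

## 3 Results

Section 3.1 gives the lower bounds. Section 3.2 presents the algorithm and shows that it attains them. Section 3.3 applies it to two further classes.

### 3.1 Lower Bounds

**Theorem 3.1.** *On $\mathcal B_\alpha$, every algorithm satisfies*
$$R_n^{(1)}\ge c\,n\varepsilon_0,\qquad R_n^{(2)}\ge c\left(n\varepsilon_0+\frac{kn^2}{(R_n^{(1)})^2}\right).$$

The term $n\varepsilon_0$ is the single-objective bound. The last term is the context-free bound of Anonymous [2020], with its dependence on $k$. Its proof uses only constant functions, so one would expect a better construction to multiply it by the number of distinguishable contexts. That expectation is correct if negative gaps are discarded.

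**Proposition 3.2.** *Let $R_n^{(2,+)}=\sup\mathbb E\sum_t\max(\gamma_t,0)$. There is $c>0$ such that, for $\varepsilon_0\le\varepsilon\le c$, every algorithm with $R_n^{(1)}\le n\varepsilon$ on $\mathcal B_\alpha$ has*
$$R_n^{(2,+)}\ge c\min\{n,\ k\varepsilon^{-2-d/\alpha}\}.$$

For fixed $k$, it follows that $\max\{R_n^{(1)},R_n^{(2,+)}\}=\Omega(n^{(2\alpha+d)/(3\alpha+d)})$. Hence no analysis that bounds each secondary gap by a nonnegative quantity can improve the exponent of Tekin and Turğay. Both results are proved in the appendix.

**Remark 3.3 (Why two objectives).** With three lexicographic objectives, $R_n^{(2)}+R_n^{(3)}\ge2n$, even without contexts. Take two arms with unit Gaussian noise and means $(0,1,-1)$ and $(\pm\eta,-1,1)$. Let $T_a$ count the pulls of arm $a$. The second regret is $2\mathbb E T_2$ under the minus sign, and the third is $2\mathbb ET_1$ under the plus sign. The two laws of the history merge in total variation as $\eta\to0$, which proves the claim.

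In particular, Proposition 3.7 of Anonymous [2020], which would give $\tilde O(n^{2/3})$ on every objective, cannot hold for three or more objectives. Elimination on the second objective may discard the optimal arm. We do not use that proposition.

### 3.2 Algorithm for two-level regret minimization

Fix an $(S,D,h)$-local class and a parameter $\varepsilon\ge\varepsilon_*$. If $\varepsilon_*>1$, the bounds below hold for any algorithm, so assume $\varepsilon_*\le1$. Put
$$\rho=n\varepsilon_*,\qquad E=C_1n\varepsilon\log^3n,$$
where $C_1$ is the absolute constant of Lemma 3.6.

Algorithm 1 plays in stages and doubles the weight of the primary objective after each one. It calls an *auditor*, Algorithm 2, which takes over some rounds and maintains an estimate $\widehat Z_t$ of $Z_t=\sum_{s\le t}v(x_s)$. Every local learner sees only the rounds that it plays.

**Algorithm 1: Doubling scalarization**

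1. Set $i=0$, $\tau=0$ and $M_0=0$.
2. At the start of stage $i$, create a fresh local learner for each cell, with weight $w_i=2^i/(1+2^i)$.
3. If round $t$ is an audit round, the auditor chooses $A_t$. Otherwise the current learner for the cell of $x_t$ chooses it.
4. After round $t$, compute $M_t=\widehat Z_t-\sum_{s\le t}X_s^{(1)}$. If $M_t-M_\tau\ge3E+4\rho$, declare stage $i$ *completed*, set $\tau=t$, and start stage $i+1$.

To describe the auditor, let $\Delta_j=2^{-j}$, and let $J$ be the number of integers $j\ge1$ with $\Delta_j\ge2\varepsilon$. For $j\in[J]$, define
$$b=\lceil n/S\rceil,\qquad q_j=\frac{D^2}{b\Delta_j^2},\qquad p_j=\min\left\{1,\frac{\Delta_j^2}{S\varepsilon^2}\right\}.$$
Since $b\ge D^2/\varepsilon^2$, we have $\sum_jq_j\le\sum_j\varepsilon^2/\Delta_j^2\le1/3$. The $p_j$ are nonincreasing.

**Algorithm 2: Multilevel auditor**

1. Split the visits to each cell into consecutive *segments* of $b$ visits. The last segment of a cell may be shorter.
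2. When a segment $\sigma$ opens, draw an independent *depth* $H_\sigma\in\{0,\dots,J\}$ with $\mathbb P(H_\sigma\ge j)=p_j$ for $j\in[J]$.
3. Give each round $t$ an independent *label* $\ell_t\in\{0,\dots,J\}$ with $\mathbb P(\ell_t=j)=q_j$ for $j\in[J]$.
4. A round $t\in\sigma$ is an *audit round* if $1\le\ell_t\le H_\sigma$. It is played by a local learner with $w=1$ that is reserved for the pair $(\sigma,\ell_t)$.
5. With $Y_{\sigma,0}(t)=0$, compute
$$Y_{\sigma,j}(t)=\frac1{q_j}\sum_{s\in\sigma,\ s\le t,\ \ell_s=j}X_s^{(1)},\qquad \widehat Z_t=\sum_\sigma\sum_{j=1}^{H_\sigma}\frac{Y_{\sigma,j}(t)-Y_{\sigma,j-1}(t)}{p_j}.$$

Level $j$ uses about $D^2/\Delta_j^2$ rounds of a segment and measures its optimal value to accuracy about $\Delta_j$ per round. It is run in at most about $\Delta_j^2/\varepsilon^2$ segments. Each level therefore costs at most about $D^2/\varepsilon^2$ rounds, whatever $S$ is.

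#### 3.2.1 Analysis of the Algorithm

**Theorem 3.4.** *On any $(S,D,h)$-local class with oblivious contexts, and for any $\varepsilon\ge\varepsilon_*$, Algorithm 1 satisfies*
$$R_n^{(1)}\le Cn\varepsilon\log^4n,\qquad R_n^{(2)}\le2n\varepsilon_*+\frac{D^2\log_2n}{\varepsilon^2}+4,$$
*where $C$ is an absolute constant.*

The number of cells enters only through the single-objective regret $n\varepsilon_*$. Applied to the Hölder class, this bound meets Theorem 3.1.

**Theorem 3.5.** *On $\mathcal B_\alpha$ with oblivious contexts, for every $\varepsilon\in[\varepsilon_0,1]$, a tuning of Algorithm 1 satisfies*
$$R_n^{(1)}\le Cn\varepsilon\log^5n,\qquad R_n^{(2)}\le C\left(n\varepsilon_0+\frac k{\varepsilon^2}\right)\log n .$$
*These algorithms form a complete family of $\lambda$-Pareto optimal algorithms, with $\lambda=C\log^5n$. If $\alpha\le d$, the choice $\varepsilon=\varepsilon_0$ makes both regrets*
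$$\tilde O(n\varepsilon_0)=\tilde O\big(k^{\alpha/(2\alpha+d)}\,n^{(\alpha+d)/(2\alpha+d)}\big).$$

The threshold at $\alpha=d$ comes from the identity $k/\varepsilon_0^2=n\varepsilon_0^{d/\alpha}$. For $\alpha>d$, a minimax primary regret forces a secondary regret of this larger order, and the best common bound is $k^{1/3}n^{2/3}$, both up to logarithmic factors.

The following lemma describes what the auditor delivers. Its proof, and that of Theorem 3.5, are in the appendix.

**Lemma 3.6.** *The expected number of audit rounds is at most $D^2\log_2n/(2\varepsilon^2)$. There is an absolute constant $C_1$ such that, however the other rounds are played, the following hold with probability at least $1-1/n$:*

1. *$\big|M_t-\sum_{s\le t}\delta_s\big|\le E$ for all $t\le n$;*
2. *the gaps $\delta_t$ of the audit rounds sum to at most $E$.*

*Proof of Theorem 3.4.* Condition on all labels and depths, and on the history at the start of a stage. The later non-audit rounds of each cell then form a fixed context sequence, and the stage uses a prefix of it. So Definition 2.2 applies to every learner created in that stage.

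There are at most $n$ stages and $S\le n$ cells. Hence, with probability at least $1-n^{-2}$, the $w_i$-gaps of the non-audit rounds of every stage $i$ sum to at most $\rho$. Let $G$ be the intersection of this event with the event of Lemma 3.6. Then $\mathbb P(G^c)\le2/n$, and we work on $G$.

Let $d_i$ and $e_i$ be the sums of $\delta_t$ and $\gamma_t$ over the non-audit rounds of stage $i$. Comparison with the action $a^*(x_t)$ shows that the $w_i$-gap of round $t$ is at least $(2^i\delta_t+\gamma_t)/(1+2^i)$. Therefore
$$2^id_i+e_i\le(1+2^i)\rho\le2^{i+1}\rho. \tag{1}$$

Suppose that stage $i$ is completed. By part 1 of the lemma, the primary gaps of all its rounds sum to at least $E+4\rho$. By part 2, $d_i\ge4\rho$. Inserting this in (1) gives
$$e_i\le-2^{i+1}\rho. \tag{2}$$

**Secondary regret.** Let $I$ be the stage containing round $n$. Since $d_I\ge0$, (1) gives $e_I\le2^{I+1}\rho$. All earlier stages are completed, so
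$$\sum_{i=0}^Ie_i\le-\sum_{i=0}^{I-1}2^{i+1}\rho+2^{I+1}\rho=2\rho .$$
Off $G$, the non-audit rounds contribute at most $2n$. Every audit round contributes at most $2$. Taking expectations and applying Lemma 3.6 proves the bound on $R_n^{(2)}$.

**Primary regret.** Since $e_i\ge-2n$ and $\rho\ge1$, (2) shows that a completed stage has $2^i\le n$. So on $G$ there are at most $\log_2n+2$ stages.

Before the last round of a stage, $M_t$ has risen by less than $3E+4\rho$ since the stage began. By part 1 of the lemma, the primary gaps of the whole stage sum to at most $5E+4\rho+2$. Hence
$$R_n^{(1)}\le(\log_2n+2)(5E+4\rho+2)+4\le Cn\varepsilon\log^4n. \qquad\square$$

This does not conflict with the negative result on linear scalarization in Anonymous [2020]. That result concerns a sequence of weights specified in advance, whereas the weights here respond to the audit.

### 3.3 Finite context sets and continuous actions

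The first corollary isolates the dependence on the number of contexts.

**Corollary 3.7.** *Consider $S$ oblivious contexts, $k\ge2$ arms and arbitrary means in $[-1,1]$, with $kS\le n$. The bounds of Theorems 3.1 and 3.5 hold with $\varepsilon_0=\sqrt{kS/n}$. In particular, both regrets can be $\tilde O(\sqrt{kSn})$ whenever $n\le kS^3$.*

The second shows that, with Lipschitz rewards, a single context dimension removes the trade-off even for a continuum of actions.

**Corollary 3.8.** *Let the contexts be oblivious and lie in $[0,1]^d$ with $d\ge1$. Let the actions be $[0,1]^{d'}$, and let $f,g$ be jointly $1$-Lipschitz. Then one algorithm has both regrets $\tilde O(n^{(d+d'+1)/(d+d'+2)})$.*

This exponent is already the minimax exponent for one objective [Lu et al., 2010, Slivkins, 2014].

## 4 Summary

For two lexicographic objectives, signed regret and oblivious contexts, the additional cost of respecting priorities is at most the cost of estimating one's own primary regret. That cost need not be paid separately in each context. This determines the regret Pareto front of Hölder contextual bandits up to logarithmic factors. When the smoothness does not exceed the dimension, the front collapses to a single point at the single-objective minimax rate.

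The guarantee concerns totals. The algorithm offsets secondary losses in some rounds with gains in others, and Proposition 3.2 shows that this is necessary. The auditor also relies on the contexts not reacting to its choices, and we claim no upper bound for contexts that do. We have not optimized the logarithmic factors, and the algorithm needs to know the horizon and the smoothness.

## Appendix

### A.1 LOWER BOUND PROOFS

All instances in this section have independent unit Gaussian noise. We use two standard tools.

**Interpolation.** Divide $[0,1]^d$ into $M^d$ equal cubes. Fix a smooth function $\psi$ supported in $(-1/2,1/2)^d$ with $\psi(0)=1$. There is $c_0\in(0,1]$ such that $x\mapsto\sum_zy_z\psi(M(x-z))$ belongs to $\mathcal H$ whenever all $|y_z|\le c_0M^{-\alpha}$, where $z$ ranges over the centers of the cubes. So values of this size can be prescribed freely at the centers.

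**Change of measure** [Auer et al., 2002]. Consider a $k$-armed bandit played for $m$ rounds, and let $T_a$ count the pulls of arm $a$. Let $\mathbb P_a$ differ from a null law $\mathbb P_0$ only by raising one mean of arm $a$ by $\Delta$. For $K\subseteq[k]$ and $q=\mathbb E_0\sum_{a\in K}T_a$,
$$\frac1{|K|}\sum_{a\in K}\mathbb E_aT_a\le\frac q{|K|}+\frac{m\Delta}2\sqrt{\frac q{|K|}}. \tag{3}$$
Indeed, $\mathrm{KL}(\mathbb P_0,\mathbb P_a)=\Delta^2\mathbb E_0T_a/2$. Pinsker's inequality gives $\mathbb E_aT_a\le\mathbb E_0T_a+(m\Delta/2)\sqrt{\mathbb E_0T_a}$, and Jensen's inequality gives (3).

We also apply (3) to the $m$ visits of one center when the parameters at different centers are drawn independently. The rounds at the other centers can then be simulated as part of the algorithm's internal randomness.

A consequence of (3) will be used twice. Let $g=1$ on arm 1 and $g=0$ on the other arms, let $f=0$ under the null, and raise $f$ on an arm of $K=\{2,\dots,k\}$. Under the null, arm 1 is optimal and the secondary regret is $q$. If
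$$q\le q_*(m,\Delta):=\min\left\{\frac m4,\frac{k-1}{4\Delta^2}\right\},$$
then the right side of (3) is at most $m/2$. Consequently,
$$q\le q_*(m,\Delta)\ \Longrightarrow\ \text{the primary regret, averaged over } a\in K,\text{ is at least } \Delta m/2. \tag{4}$$

#### A.1.1 Proof of Theorem 3.1

Take $M=\lfloor\varepsilon_0^{-1/\alpha}\rfloor$ and $S=M^d$. Then $2^{-d}n\varepsilon_0^2\le kS\le n$. Present each center $m=\lfloor n/S\rfloor\ge n/(2S)$ times, and put any leftover rounds at the end.

Choose $\Delta=c\varepsilon_0$ with $c$ small enough that $\Delta\le c_0M^{-\alpha}$ and $\Delta\le\frac12\sqrt{k/m}$. At each center, independently, give one uniformly random arm primary mean $\Delta$, and give the other arms primary mean $0$.

By (3) with $K=[k]$ and $q=m$, the raised arm is pulled at most $3m/4$ times in expectation. Thus $R_n^{(1)}\ge S\Delta m/4\ge n\Delta/8$. Placing the same construction in $g$, with $f\equiv0$, gives $R_n^{(2)}\ge n\Delta/8$.

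It remains to obtain the trade-off term. Write $R=R_n^{(1)}>0$. If $R>n/4$, then $kn^2/R^2\le16k\le16n\varepsilon_0$, and we are done.

Otherwise use constant functions, and apply (4) with $m=n$ and $\Delta=4R/n\le1$. Its conclusion would give $R\ge2R$, so its hypothesis fails. Hence
$$R_n^{(2)}\ge\min\left\{\frac n4,\frac{(k-1)n^2}{64R^2}\right\}.$$
Since $R\ge cn\varepsilon_0\ge c\sqrt{kn}$, the right side is at least $c'kn^2/R^2$. Averaging the two lower bounds on $R_n^{(2)}$ finishes the proof. $\square$

#### A.1.2 Proof of Proposition 3.2

Let $\Delta=32\varepsilon$ and $M=\lfloor(c_0/\Delta)^{1/\alpha}\rfloor$, which is at least $1$ when $\varepsilon$ is below a small constant. Then $S=M^d$ satisfies $c\varepsilon^{-d/\alpha}\le S\le\varepsilon_0^{-d/\alpha}\le n$. Present each center $m=\lfloor n/S\rfloor$ times, with leftover rounds at the end.

Use the function $g$ from (4). Independently at each center, choose the null with probability $1/2$. Otherwise raise $f$ by $\Delta$ on a uniformly random arm of $K$.

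Let $q_z$ be the expected number of pulls of $K$ in the $m$ visits to center $z$, given that $z$ is null. If $q_z\le q_*(m,\Delta)$ for at least half of the centers, then (4) gives
$$R_n^{(1)}\ge\frac S2\cdot\frac12\cdot\frac{\Delta m}2\ge\frac{n\Delta}{16}>n\varepsilon,$$
a contradiction. So $q_z>q_*(m,\Delta)$ for at least half of the centers. Every pull of $K$ at a null center has $\gamma_t=1$. Therefore
$$R_n^{(2,+)}\ge\frac S4\,q_*(m,\Delta)\ge c\min\{n,k\varepsilon^{-2-d/\alpha}\}.\qquad\square$$

### A.2 REGRET ANALYSIS PROOFS

#### A.2.1 Proof of Lemma 3.6

Write $L=\log n$. Since $D\ge1$ and $\varepsilon_*\le1$, we have $S\le n$ and $n/S\le b\le2n/S$. The number of segments is at most $S+n/b\le2S$, and also at most $n$. We further have $\varepsilon\ge n^{-1/2}$, $J\le\frac12\log_2n$ and $\Delta_J<4\varepsilon$.

**Number of audit rounds.** Each round is an audit round with probability $\sum_jq_jp_j$. The expected number is therefore
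$$n\sum_{j=1}^Jq_jp_j\le\frac{nJD^2}{bS\varepsilon^2}\le\frac{D^2\log_2n}{2\varepsilon^2}.$$

**A coupling.** Draw in advance an independent random seed for each round, which determines the reward of whichever action is played in that round. Also draw the labels and the internal randomness of the auditor's learners.

For *every* pair $(\sigma,j)$, whether or not $j\le H_\sigma$, run its learner virtually on the rounds of $\sigma$ labeled $j$, using those seeds. This defines $Y_{\sigma,j}(t)$ for all $\sigma$ and $j$. Because the contexts are fixed, the virtual runs are jointly independent of the depths. When $j\le H_\sigma$, the virtual run is the real one.

**One segment at one level.** Let $Z_\sigma(t)=\sum_{s\in\sigma,\,s\le t}v(x_s)$. Fix $j\in[J]$ and put $m_j=bq_j=D^2/\Delta_j^2\ge1$. Note that $m_j^{-1/2}\le\Delta_j$.

The number $N$ of rounds of $\sigma$ labeled $j$ is binomial with mean at most $m_j$. Bernstein's inequality gives $N\le CLm_j$. Given the labels, the learner faces a fixed context sequence. Since $h\le\varepsilon\le\Delta_j$, Definition 2.2 bounds the sum of its primary gaps by
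$$D\sqrt N+hN\le CLm_j\Delta_j. \tag{5}$$

Let $\sum'$ range over the rounds $s\le t$ of $\sigma$ labeled $j$. Let $\xi_s$ and $\tilde\delta_s$ be the primary noise and primary gap in the virtual run. Then
$$Y_{\sigma,j}(t)-Z_\sigma(t)=\sum_{s\in\sigma,\,s\le t}\left(\frac{\mathbb I\{\ell_s=j\}}{q_j}-1\right)v(x_s)+\frac b{m_j}{\sum}'\xi_s-\frac b{m_j}{\sum}'\tilde\delta_s .$$

We bound the three terms in absolute value.

- The first has independent centered summands bounded by $b/m_j$, with total variance at most $b^2/m_j$. By Bernstein's inequality, it is at most $Cb(\sqrt{L/m_j}+L/m_j)\le CLb\Delta_j$.
- By Azuma's inequality, applied given the labels, the second is at most $C(b/m_j)\sqrt{NL}\le CLb\Delta_j$.
- By (5), the third is at most $CLb\Delta_j$.

There are at most $n^2$ pairs $(\sigma,j)$ and $n^3$ triples $(\sigma,j,t)$. So, outside an event of probability at most $n^{-2}+3n^{-5}$, (5) holds for all pairs, and
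$$|Y_{\sigma,j}(t)-Z_\sigma(t)|\le CLb\Delta_j\qquad\text{for all }\sigma,\ t\text{ and }0\le j\le J. \tag{6}$$
The case $j=0$ holds because $|Z_\sigma(t)|\le b$. From now on, condition on virtual runs that satisfy (5) and (6). The depths keep their original distribution.

**Sampling the depths.** Put $U_{\sigma,j}(t)=Y_{\sigma,j}(t)-Y_{\sigma,j-1}(t)$. By (6), $|U_{\sigma,j}(t)|\le u_j:=CLb\Delta_j$. Telescoping gives
$$\widehat Z_t-\sum_\sigma Y_{\sigma,J}(t)=\sum_{j=1}^J\ \sum_\sigma\left(\frac{\mathbb I\{H_\sigma\ge j\}}{p_j}-1\right)U_{\sigma,j}(t).$$

If $p_j=1$, the inner sum vanishes. Otherwise $p_j=\Delta_j^2/(S\varepsilon^2)$, and the terms of the inner sum are independent and centered. Using $bS\le2n$ and $\Delta_j\ge2\varepsilon$, each term is bounded by
$$\frac{u_j}{p_j}=\frac{CLbS\varepsilon^2}{\Delta_j}\le CLn\varepsilon .$$
Their total variance is at most
$$\frac{2Su_j^2}{p_j}\le CL^2b^2S^2\varepsilon^2\le CL^2n^2\varepsilon^2 .$$
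By Bernstein's inequality, all inner sums are at most $CL^2n\varepsilon$ in absolute value, for all $j$ and $t$, except with probability $n^{-6}$.

Moreover, (6) gives
$$\Big|\sum_\sigma Y_{\sigma,J}(t)-Z_t\Big|\le2S\cdot CLb\Delta_J\le CLn\varepsilon .$$
Since $J\le CL$, we conclude that $|\widehat Z_t-Z_t|\le CL^3n\varepsilon$ for all $t$.

**Conclusion.** In the real interaction,
$$M_t-\sum_{s\le t}\delta_s=(\widehat Z_t-Z_t)-\sum_{s\le t}\big(X_s^{(1)}-f(x_s,A_s)\big).$$
Apply Azuma's inequality to the last sum, without the conditioning above. Except with probability $n^{-7}$, its absolute value is at most $C\sqrt{nL}\le CLn\varepsilon$ for all $t$. This proves part 1.

For part 2, the real audit runs are among the virtual ones. By (5) and $SD^2\le n\varepsilon^2$, their primary gaps sum to at most
$$2S\sum_{j=1}^JCLm_j\Delta_j=2CLSD^2\sum_{j=1}^J\frac1{\Delta_j}\le\frac{CLSD^2}\varepsilon\le CLn\varepsilon .$$
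The failure probabilities add up to less than $1/n$. $\square$

#### A.2.2 A local learner

The next lemma is a standard analysis of optimism with a misspecified linear model; compare Lattimore et al. [2020].

**Lemma A.1.** *Suppose that a cell has a known feature map $\phi$ into $\mathbb R^p$ with $\|\phi\|\le1$. Suppose that each of $k$ arms has a scalar reward with $1$-subgaussian noise, whose mean is within $\eta$ of $\langle\theta_a,\phi(x)\rangle$ throughout the cell, where $\|\theta_a\|\le C_0$. Put*
$$\kappa=\sqrt{2p\log(1+n)},\qquad\beta=C_0+\sqrt{p\log(1+n)+2\log(kn^4)}.$$
*There is an algorithm such that, with probability at least $1-n^{-4}$, its first $t$ gaps sum to at most $2\beta\kappa\sqrt{kt}+2\eta(1+\kappa)t$ for all $t\le n$.*

*Proof.* For arm $a$, let $N_a$ be its number of pulls so far. With sums over those pulls and rewards $y_s$, put $G_a=I+\sum\phi_s\phi_s^\top$ and $\hat\theta_a=G_a^{-1}\sum\phi_sy_s$. Play an arm maximizing $\langle\hat\theta_a,\phi(x)\rangle+\omega_a(x)$, where
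$$\omega_a(x)=\eta+(\beta+\eta\sqrt{N_a})\,\|\phi(x)\|_{G_a^{-1}}.$$

Theorem 1 of Abbasi-Yadkori et al. [2011] states that, for predictable features and conditionally $1$-subgaussian noise $\xi_s$, with probability at least $1-\zeta$ and at all times,
$$\Big\|\sum\phi_s\xi_s\Big\|_{G_a^{-1}}^2\le\log\det G_a+2\log(1/\zeta).$$
Apply this to each arm with $\zeta=1/(kn^4)$, and note that $\log\det G_a\le p\log(1+n)$.

Let $\chi_s$ be the approximation errors, so that $|\chi_s|\le\eta$. Since $\sum\phi_s\phi_s^\top\preceq G_a$, we have $\|\sum\phi_s\chi_s\|_{G_a^{-1}}\le\eta\sqrt{N_a}$. Also
$$\hat\theta_a-\theta_a=G_a^{-1}\Big(\sum\phi_s\xi_s+\sum\phi_s\chi_s-\theta_a\Big).$$
Hence $\langle\hat\theta_a,\phi(x)\rangle$ is within $\omega_a(x)$ of the true mean, and the gap of the chosen arm $a$ is at most $2\omega_a(x)$.

Each pull of $a$ multiplies $\det G_a$ by $1+\|\phi\|_{G_a^{-1}}^2$, and $y\le2\log(1+y)$ for $y\in[0,1]$. So the squared norms $\|\phi\|^2_{G_a^{-1}}$ over the pulls of $a$ sum to at most $\kappa^2$. By the Cauchy–Schwarz inequality, the first $t$ gaps sum to at most
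$$2\eta t+2\kappa\sum_a(\beta+\eta\sqrt{N_a})\sqrt{N_a}\le2\beta\kappa\sqrt{kt}+2\eta(1+\kappa)t.\qquad\square$$

#### A.2.3 Proof of Theorem 3.5

The class $\mathcal H$ is convex, and a convex combination of $1$-subgaussian variables is $1$-subgaussian. So each reward $wX^{(1)}+(1-w)X^{(2)}$ has $1$-subgaussian noise and arm means in $\mathcal H$.

Partition $[0,1]^d$ into $S=M^d$ cubes with $M=\lceil\varepsilon_0^{-1/\alpha}\rceil$. In the cube centered at $z$, let $\phi(x)$ list the $p$ monomials in $x-z$ of degree at most $r$, divided by $\sqrt p$. By Taylor's theorem, Lemma A.1 applies with constants $p,C_0$ and with $\eta=CM^{-\alpha}\le C\varepsilon_0$. Thus $\mathcal B_\alpha$ is $(S,D,h)$-local with
$$S\le2^d\varepsilon_0^{-d/\alpha},\qquad D=C\sqrt k\log n,\qquad h=C\varepsilon_0\sqrt{\log n}.$$
Since $k\varepsilon_0^{-d/\alpha}=n\varepsilon_0^2$, we get $\varepsilon_*\le C_2\varepsilon_0\log n$ for a constant $C_2$. Theorem 3.4 with parameter $C_2\varepsilon\log n$ gives the two stated bounds.

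For completeness of the family, take any algorithm with regrets $(R_1,R_2)$, and put $\varepsilon=\min\{1,\max\{\varepsilon_0,R_1/n\}\}$. Theorem 3.1 and $R_1\le2n$ give $n\varepsilon\le CR_1$ and $n\varepsilon_0+k/\varepsilon^2\le CR_2$. So this member of the family is within a factor $C\log^5n$ in both coordinates.

For $\lambda$-Pareto optimality, Theorem 3.1 shows that, for a small enough $c$, no algorithm has both $R_n^{(1)}\le cn\varepsilon$ and $R_n^{(2)}\le c(n\varepsilon_0+k/\varepsilon^2)$.

Finally, if $\alpha\le d$, then $k/\varepsilon_0^2=n\varepsilon_0^{d/\alpha}\le n\varepsilon_0$. $\square$

#### A.2.4 Proofs of Corollaries 3.7 and 3.8

For Corollary 3.7, make each context a cell. Lemma A.1 with $\phi\equiv1$ and $\eta=0$ gives $D=C\sqrt k\log n$ and $h=0$. The upper bound follows as in Section A.2.3. For the lower bound, repeat Section A.1.1 with the $S$ contexts in place of the centers, and with $\Delta=\frac12\sqrt{k/m}\le\frac12$ in its first construction. The last claim follows because $k/\varepsilon_0^2=n/S\le\sqrt{kSn}$ exactly when $n\le kS^3$.

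For Corollary 3.8, let $\eta=n^{-1/(d+d'+2)}$. Use $S\le C\eta^{-d}$ context cubes of side at most $\eta$, and a grid of $k\le C\eta^{-d'}$ actions with mesh at most $\eta$. Apply Lemma A.1 on the grid with $\phi\equiv1$ and approximation error $C\eta$. Restricting to the grid adds at most $C\eta$ to each $w$-gap. The class is therefore local with
$$D=C\eta^{-d'/2}\log n,\qquad h=C\eta\sqrt{\log n},\qquad\varepsilon_*\le C\eta\log n .$$
Apply Theorem 3.4 with $\varepsilon=C\eta\log n$. Its trade-off term is at most $C\eta^{-d'-2}\log n=Cn\eta^d\log n$, which is at most $Cn\eta\log n$ because $d\ge1$. Both regrets are therefore $\tilde O(n\eta)$. $\square$
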